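\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short existence proof for the weighted horizontal linear complementarity problem on a Euclidean Jordan algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted horizontal linear complementarity problem (wHLCP) asks for two elements of a symmetric cone that satisfy a linear equation and have a prescribed Jordan product. Chi, Gowda, and Tao proved that its solution set is nonempty and compact whenever the linear transformations involved form an ${\bf R}_0$-pair of nonzero degree. In this paper we give a short proof of their theorem. We extend the Jordan product from the cone to the whole algebra by a formula that has the min map as a factor. A single inequality then gives both existence and boundedness of solutions. The proof also applies to nonlinear problems.

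\medskip
\noindent{\bf Keywords} Weighted complementarity problem $\cdot$ Euclidean Jordan algebra $\cdot$ Min map $\cdot$ Degree
\end{abstract}

\section{Introduction}

In a {\it weighted complementarity problem}, a notion due to Potra \cite{potra}, the condition $x\circ y=0$ of a complementarity problem is replaced by $x\circ y=w$ for a given weight $w$. Let $V$ be a Euclidean Jordan algebra with symmetric cone $V_+$, and write $x\geq 0$ for $x\in V_+$. For linear transformations $A,B$ on $V$ and $(w,q)\in V_+\times V$, the {\it weighted horizontal linear complementarity problem} wHLCP$(A,B,w,q)$ is the system
\begin{equation}\label{whlcp}
\begin{array}{l}
x\geq 0,\ y\geq 0,\\
x\circ y=w,\\
Ax+By=q.
\end{array}
\end{equation}

For $V=\mathbb{R}^n$, Potra \cite{potra} used such systems to model the Fisher market equilibrium and gave interior point methods for the monotone case. Earlier, Kojima, Mizuno, and Noma \cite{kmn} (for uniform P-functions on $\mathbb{R}^n$) and Yoshise \cite{yoshise} (for monotone problems on symmetric cones) had obtained solvability by studying maps on the cone whose first component is $x\circ y$. Chi, Gowda, and Tao replaced monotonicity by a topological hypothesis, which we recall in Section 3. Their main result \cite[Theorem 1]{cgt} says that
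\begin{quote}
{\it if $\{A,B\}$ is an ${\bf R}_0$-pair and $\deg(A,B)\neq 0$, then the solution set of (\ref{whlcp}) is nonempty and compact for all $(w,q)\in V_+\times V$.}
\end{quote}
Later work includes an existence theorem of Gowda \cite{gowda} for copositive transformations and a Newton method of Tang and Zhang \cite{tang-zhang} based on smoothing functions that contain the weight.

Our aim is to simplify the proof in \cite{cgt}, which is the only published proof of the theorem that we know. It has three steps. First, (\ref{whlcp}) is rewritten with the weighted Fischer--Burmeister map $x+y-\sqrt{x^2+y^2+2w}$. Second, a homotopy moves $(w,q)$ to $(0,0)$, and a normalization argument bounds the solutions of all the intermediate problems. Third, another homotopy leads from the Fischer--Burmeister map to the min map $x\sqcap y$, in terms of which the degree is defined. The third step \cite[Proposition 2]{cgt} is the longest; it needs the L\"owner--Heinz inequality and an elimination between two squared equations. One could avoid that step by using the weighted Chen--Harker--Kanzow--Smale map $x+y-\sqrt{(x-y)^2+4w}$ (cf.\ \cite{tang-zhang}). The weight would then still lie under a square root, and one would still have to control the solutions of a family of problems.

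We keep $(w,q)$ fixed and leave the weight on the right-hand side. For real numbers, the expression
$$\min\{x,y\}\cdot\max\{|x|,|y|\}$$
equals $xy$ when $x,y\geq 0$ and always has the sign of $\min\{x,y\}$. We show that its Jordan analogue $\phi(x,y)$ behaves in the same way:
\begin{itemize}
\item the equation $\phi(x,y)=w$ is equivalent to the first two lines of (\ref{whlcp}), and
\item $\langle \phi(x,y),x\sqcap y\rangle$ is at least a positive constant times $\|x\sqcap y\|^3$.
\end{itemize}
The theorem then follows by the classical Poincar\'e--Bohl argument that a coercive map is surjective \cite[Chapter 6]{ortega}. The device of reading off the sign of an eigenvalue by pairing a Jordan product with an idempotent is borrowed from the proof of \cite[Proposition 1]{cgt}, but no result of \cite{cgt} is assumed. We have not seen the map $\phi$ in the literature.

The paper is arranged as follows. Section 2 contains background material and the two properties of $\phi$. Section 3 recalls ${\bf R}_0$-pairs and their degree, and Section 4 proves the theorem.

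\section{Preliminaries}

Let $V$ have rank $n$. We use the following textbook facts \cite[Chapters II and III]{faraut-koranyi}. The Jordan product is bilinear and commutative, and $\langle a\circ b,c\rangle=\langle b,a\circ c\rangle$. The cone $V_+$ is closed, convex, and self-dual; in particular, $\langle a,b\rangle\geq 0$ for $a,b\geq 0$. Every $a\in V$ has a spectral decomposition $a=\sum_1^n\lambda_ie_i$, where the Jordan frame $\{e_1,\ldots,e_n\}$ lies in $V_+$ and $a\circ e_i=\lambda_ie_i$. We have $a\geq 0$ exactly when all $\lambda_i\geq 0$, and $a$ is interior to $V_+$ (written $a>0$) exactly when all $\lambda_i>0$. The elements
$$|a|:=\sum_1^n|\lambda_i|e_i,\qquad a^{\pm}:=\tfrac12\big(|a|\pm a\big)$$
belong to $V_+$, and $|a|^2=a^2$. Since $a^+$ is the projection of $a$ onto $V_+$, they depend continuously on $a$. The {\it min map} is
\begin{equation}\label{min}
x\sqcap y:=x-(x-y)^+=y-(x-y)^-=\tfrac12\big(x+y-|x-y|\big).
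\end{equation}
Neither (\ref{whlcp}) nor (\ref{min}) involves the inner product. We are therefore free to use the trace inner product $\langle a,b\rangle=\mathrm{tr}(a\circ b)$, for which Jordan frames are orthonormal. The space $V\times V$ carries the product inner product.

Define the continuous map $\phi:V\times V\rightarrow V$ by
$$\phi(x,y):=(x\sqcap y)\circ\frac{|x+y|+|x-y|}{2}.$$

\begin{proposition}\label{key}
For all $x,y\in V$ and $w\in V_+$:
\begin{itemize}
\item[$(i)$] $\langle\phi(x,y),x\sqcap y\rangle\geq n^{-1/2}\,\|x\sqcap y\|^3$.
\item[$(ii)$] $\phi(x,y)=w$ if and only if $x\geq 0$, $y\geq 0$, and $x\circ y=w$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.}
Put $m:=x\sqcap y$ and $p:=\frac12(|x+y|+|x-y|)$, so that $\phi(x,y)=m\circ p$. Take a spectral decomposition $m=\sum_1^n\lambda_ie_i$ and let $p_i:=\langle p,e_i\rangle$. The elements $p+m=(x+y)^+$ and $p-m=(x+y)^-+|x-y|$ lie in $V_+$, so their inner products $p_i\pm\lambda_i$ with $e_i$ are nonnegative. Thus
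\begin{equation}\label{diag}
p_i\geq|\lambda_i|\qquad\mbox{and}\qquad\langle\phi(x,y),e_i\rangle=\langle p,m\circ e_i\rangle=\lambda_ip_i.
\end{equation}

$(i)$ By (\ref{diag}) and H\"older's inequality,
$$\langle\phi(x,y),m\rangle=\sum_1^n\lambda_i^2p_i\geq\sum_1^n|\lambda_i|^3\geq n^{-1/2}\|m\|^3.$$

$(ii)$ If $x,y\geq 0$, then $|x+y|=x+y$, and $\phi(x,y)$ is a difference of squares:
$$\phi(x,y)=\tfrac14\big[(x+y)^2-(x-y)^2\big]=x\circ y.$$
It remains to see that $\phi(x,y)\geq 0$ forces $x,y\geq 0$. In that case (\ref{diag}) gives $\lambda_ip_i\geq 0$ with $p_i\geq|\lambda_i|$, so no $\lambda_i$ is negative. Hence $m\geq 0$, and by (\ref{min}), $x=m+(x-y)^+\geq 0$ and $y=m+(x-y)^-\geq 0$.
\qed

\subsection{Degree theory}

Let $\Omega$ be a bounded open subset of a finite dimensional real vector space $E$, and let $g:\overline{\Omega}\rightarrow E$ be continuous with no zero on $\partial\Omega$. We need three standard properties of the Brouwer degree $\deg(g,\Omega,0)$; see \cite[Section 2.1]{facchinei-pang} or \cite[Chapter 6]{ortega}.
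\begin{itemize}
\item {\it Existence.} If $\deg(g,\Omega,0)\neq 0$, then $g$ vanishes somewhere in $\Omega$.
\item {\it Homotopy invariance.} If $H:\overline{\Omega}\times[0,1]\rightarrow E$ is continuous and has no zero on $\partial\Omega\times[0,1]$, then $H(\cdot,0)$ and $H(\cdot,1)$ have the same degree.
\item {\it Excision.} The degree is unchanged when $\Omega$ is replaced by an open subset containing all zeros of $g$.
\end{itemize}

\section{${\bf R}_0$-pairs and their degree}

Given linear transformations $A$ and $B$ on $V$, write $z=(x,y)$ and
$$\Theta(z):=\left[\begin{array}{c}x\sqcap y\\ Ax+By\end{array}\right].$$

\begin{definition}[\cite{cgt}]
We call $\{A,B\}$ an {\it ${\bf R}_0$-pair} if $\Theta$ vanishes only at $z=0$. Its {\it degree} is then $\deg(A,B):=\deg(\Theta,\Omega,0)$, where $\Omega$ is any bounded open neighborhood of $0$ in $V\times V$. By excision, the choice of $\Omega$ does not matter.
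\end{definition}

Proposition \ref{key} shows that $x\sqcap y=0$ exactly when $\phi(x,y)=0$, that is, when $x,y\geq 0$ and $x\circ y=0$. So the ${\bf R}_0$ property can also be phrased as saying that wHLCP$(A,B,0,0)$ has no nonzero solution.

For an ${\bf R}_0$-pair, the minimum $\gamma$ of $\|\Theta\|$ on the unit sphere is positive. As $\Theta(tz)=t\Theta(z)$ for $t\geq 0$, we have $\|\Theta(z)\|\geq\gamma\|z\|$. In particular,
\begin{equation}\label{proper}
\|\Theta(z)\|\rightarrow\infty\quad\mbox{as}\quad\|z\|\rightarrow\infty.
\end{equation}

\section{The existence theorem}

\begin{theorem}[Chi, Gowda, and Tao]\label{main}
If $\{A,B\}$ is an ${\bf R}_0$-pair and $\deg(A,B)\neq 0$, then the solution set of $\mathrm{wHLCP}(A,B,w,q)$ is nonempty and compact for every $(w,q)\in V_+\times V$.
\end{theorem}

\noindent{\bf Proof.}
By Proposition \ref{key}$(ii)$, the solution set is the zero set of the continuous map
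$$F(z):=\left[\begin{array}{c}\phi(x,y)-w\\ Ax+By-q\end{array}\right].$$
Let $\alpha:=\|x\sqcap y\|$ and $\beta:=\|Ax+By\|$. Proposition \ref{key}$(i)$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{angle}
\langle F(z),\Theta(z)\rangle\geq\big(n^{-1/2}\alpha^3-\|w\|\,\alpha\big)+\big(\beta^2-\|q\|\,\beta\big).
\end{equation}
Each bracket is bounded below on $[0,\infty)$ and tends to infinity with its variable. Since $\alpha^2+\beta^2=\|\Theta(z)\|^2$, it follows from (\ref{proper}) that there is an open ball $\Omega$ centered at $0$ with
$$\langle F(z),\Theta(z)\rangle>0\quad\mbox{for all }z\notin\Omega.$$
Hence the zero set of $F$ lies in $\Omega$ and, being closed, is compact. Moreover, for $z\in\partial\Omega$ and $t\in[0,1]$, the vector $(1-t)\Theta(z)+tF(z)$ is nonzero, because its inner product with $\Theta(z)$ is positive. By homotopy invariance,
$$\deg(F,\Omega,0)=\deg(\Theta,\Omega,0)=\deg(A,B)\neq 0,$$
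so $F$ has a zero.
\qed

\medskip
The result on interior point systems \cite[Corollary 1]{cgt} can also be read off from (\ref{diag}).

\begin{corollary}
If $w>0$ in Theorem \ref{main}, then every solution has $x>0$ and $y>0$. Thus the solutions of
$$x>0,\quad y>0,\quad x\circ y=w,\quad Ax+By=q$$
form a nonempty compact set.
\end{corollary}

\noindent{\bf Proof.}
At a solution, (\ref{diag}) gives $\lambda_ip_i=\langle w,e_i\rangle>0$ with $p_i\geq 0$. So all $\lambda_i$ are positive, that is, $x\sqcap y>0$. By (\ref{min}), $x>0$ and $y>0$.
\qed

\bigskip
\noindent{\bf Concluding Remarks.}
We have derived the theorem of Chi, Gowda, and Tao from the inequality (\ref{angle}), using only basic spectral theory and one straight-line homotopy. Linearity entered only through (\ref{proper}), so the proof also covers the general weighted complementarity problem stated in the introduction of \cite{cgt}. Precisely, let $f:V\times V\times\mathbb{R}^l\rightarrow V\times\mathbb{R}^l$ be continuous, and put $\Theta(z):=(x\sqcap y,f(z))$ for $z=(x,y,u)$. Suppose that this $\Theta$ satisfies (\ref{proper}) and has nonzero degree over all sufficiently large balls centered at $0$. Then, for every $w\in V_+$ and $q\in V\times\mathbb{R}^l$, the solutions of
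$$x\geq 0,\quad y\geq 0,\quad x\circ y=w,\quad f(x,y,u)=q$$
form a nonempty compact set. To see this, replace $Ax+By$ by $f(z)$ in the proof of Theorem \ref{main}.

\end{document}
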